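# Sharp Noise Thresholds for Rounding Relaxed Datalog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Difflog synthesizes a Datalog program by assigning real weights to candidate rules, minimizing a squared loss, and reading a set of rules off the optimum. The last step is known to succeed when the loss is zero. With noisy labels the loss is usually positive, and that guarantee does not apply.

We determine the worst-case noise tolerance of this step, asymptotically in the size $D$ of the derivations. The error of the recovered program reaches that of guessing at noise rate $\frac12(\ln D/D)^2$ for adversarial noise. For random noise, with the expected loss minimized, it does so at rate $(\sqrt2-1)\ln D/D$. Below these rates we find the exact limiting error. Thresholding the weights attains it. Unless P = NP, no polynomial-time procedure selects better rules, even when given the data and a global optimum.

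For adversarial noise, we extend the breakdown rate, up to constant factors in the rate and in $D$, to all continuous Archimedean t-norms and all continuous, strictly monotone losses. We also show that classifying with $k\ge3$ unrounded Difflog weights has worst-case VC dimension $\Theta(k\log D)$.

## 1 Introduction

Programming by example asks for a program that agrees with labelled data. For Datalog, Si et al. [2019] cast this as selecting a subset of given candidate rules, and relax the selection to an optimization problem called Difflog. Each rule receives a weight in $[0,1]$. A derivation is worth the product of its weights, and a tuple is worth as much as its best derivation. By their refinement theorem, if the loss is zero then the rules of positive weight form a correct program.

One of their motivations is that combinatorial synthesizers handle mistakes in the data poorly. But mistakes are exactly what keeps the loss from reaching zero. We therefore ask how far the refinement theorem extends. If a fraction $\eta$ of the labels is wrong and the loss is minimized *globally*, how good a program can be recovered?

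The answer depends on the number $D$ of rule applications in a derivation. A weight just below 1 acts as true in a short derivation and as false in a long one. The optimizer can therefore use a rule and omit it at the same time, which no Datalog program can do. With $\lambda=\ln D/D$, the best error that a polynomial-time procedure can guarantee has the following limits as $D\to\infty$, assuming P ≠ NP.

| Noise | Rate | Error of the recovered program |
|---|---|---|
| Adversarial | $c\lambda^2$ | $\min\{c,\ \frac12\}$ |
| Random | $c\lambda$, $c<1$ | $\min\{\frac{c^2}{(1-c)^2},\ \frac12\}$ |
| Random, linear rules only | $c\lambda$, $c<1$ | $\min\{\frac{c^2}{c^2+(1-c)^2},\ \frac12\}$ |

In the instances behind the lower bounds, every optimum of the noise-free loss reveals a solution to an NP-hard problem. After a vanishing amount of noise, every optimum gives the same weight to all but at most three rules, and reveals nothing. These are worst-case results. They do not conflict with the experiments of Si et al., which seek exact agreement with the labels.

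**Contributions.**

1. A rounding theorem that extends the refinement theorem to positive loss, for every continuous t-norm (Theorem 2).
2. Matching lower bounds for Difflog, with sharp constants, under both kinds of noise (Theorems 4–6).
3. A dichotomy for continuous t-norms. If the t-norm has an idempotent in $(0,1)$, each wrong label costs a bounded number of errors. Otherwise one wrong label can erase the solution from the optimum (Theorem 7).
4. The asymptotically exact VC dimension of unrounded Difflog programs with a fixed number of rules (Theorem 9).

## 2 Related Work

**Relaxations of logic programs.** Evans and Grefenstette [2018] report empirical robustness to mislabelled data for a different differentiable rule learner. Scallop [Li et al., 2023] offers several provenance structures for differentiable Datalog, including max-min. Van Krieken et al. [2022] compare fuzzy operators through their derivatives. Earlier negative results concern reaching an optimum, either because of local minima [Gaunt et al., 2016; de Jong and Sha, 2019] or because of NP-hardness [Cohen and Smith, 2010]. Ours apply after the optimum has been reached. We know of no earlier bounds on rounding Difflog at positive loss.

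**Learning with label noise.** Kolaitis et al. [2019] study the complexity of minimizing errors in discrete rule selection. Closest in spirit are Long and Servedio [2010], who show that random noise can reduce the exact minimizer of a convex potential to guessing. We follow them in studying the expected loss. The mechanism here differs: our weighted program still classifies well, and the damage occurs when rules are extracted. Symmetric losses such as the absolute loss tolerate random noise in expectation [Ghosh et al., 2015], but Theorem 7 applies to them under adversarial noise.

**Rounding and hardness.** Rounding at a random threshold is a standard device [Lovász, 1983]. That thresholding commutes with min and max is classical, as are the facts about t-norms that we use [Klement et al., 2000]. Our reduction starts from the conflict graphs of Feige et al. [1996].

**Counting optimal derivations.** The usual bounds for parameterized algorithms count sign patterns [Goldberg and Jerrum, 1995; Balcan et al., 2021; Le et al., 2026]. With $D^{O(k)}$ possible monomials, that method gives VC dimension $O(k^2\log D)$ for Difflog. Theorem 9 removes a factor of $k$. Its use of lattice polytopes follows Pachter and Sturmfels [2004].

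## 3 The Rounding Problem

We use a running example built from two rules of Si et al.:

$$r_1:\ \mathsf{rel}(x,y)\ \text{:-}\ \mathsf{parent}(x,z),\ \mathsf{parent}(y,z).$$

$$r_t:\ \mathsf{rel}(x,z)\ \text{:-}\ \mathsf{rel}(x,y),\ \mathsf{rel}(y,z).$$

There are people $p_0,\dots,p_{12}$, and each consecutive pair has a child of its own. The user intends the program $\{r_1\}$, and labels $\mathsf{rel}(p_0,p_1)$ positive and $\mathsf{rel}(p_0,p_{12})$ negative.

### 3.1 Overview of Difflog

An *instance* consists of candidate rules $R$, input tuples $I$, and sets $O_+$ and $O_-$ of positive and negative output tuples, $m$ in total. A *program* is a subset $S\subseteq R$, and $S(I)$ is the set of tuples it derives. Its *error* $\mathrm{err}(S)$ is the fraction of labels it violates. We assume that all labelled tuples lie in $R(I)$, since no choice of rules or weights affects the others. A rule is *linear* if its body has at most one output atom, and is a *base rule* if it has none.

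A *t-norm* $\otimes$ is a commutative, associative, monotone operation on $[0,1]$ with identity 1. It satisfies $x\otimes y\le\min(x,y)$. All our t-norms are continuous. Given weights $w\in[0,1]^R$, the value of a derivation tree is the $\otimes$-product of the weights of its rule applications. The value $v_t(w)$ of a tuple $t$ is the largest value of its trees.

An instance has *proof size* at most $D$ if, for every $w$, each labelled tuple has an optimal tree with at most $D$ rule applications. Some finite $D$ always works, because an optimal tree need not repeat a tuple along a branch.

A *loss* is a pair of continuous functions $\ell_+,\ell_-:[0,1]\to[0,\infty)$, with $\ell_+$ nonincreasing, $\ell_-$ nondecreasing, and $\ell_+(1)=\ell_-(0)=0$. It defines

$$L(w)=\frac1m\Big(\sum_{t\in O_+}\ell_+(v_t(w))+\sum_{t\in O_-}\ell_-(v_t(w))\Big).$$

The loss is *regular* if both functions are strictly monotone and $\ell_+(0)=\ell_-(1)=1$. In that case the indicator vector of a program $S$ has loss $\mathrm{err}(S)$.

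*Difflog* is the case where $\otimes$ is multiplication, $\ell_+(v)=(1-v)^2$ and $\ell_-(v)=v^2$. In the example, the two labelled tuples have values $w_1$ and $w_1^{12}w_t^{11}$.

### 3.2 Rounding Under Noise

**Adversarial noise.** An instance has adversarial noise $\eta$ if some program has error at most $\eta$. An *optimum* is a global minimizer of $L$.

**Random noise.** Here some program has error zero, and each label is flipped with probability $\eta<1/2$ before the optimizer sees it. Errors are measured against the true labels. Up to the additive constant $\eta(1-\eta)$, the expected squared loss is

$$L_\eta(w)=\frac1m\Big(\sum_{t\in O_+}(1-\eta-v_t(w))^2+\sum_{t\in O_-}(v_t(w)-\eta)^2\Big).$$

An *optimum* is a global minimizer of $L_\eta$.

**Problem 1 (Rounding).** Given an instance and an arbitrary optimum, find a program $S\subseteq R$ of small error.

The natural candidates are the *threshold programs* $S_\theta=\{r:w_r>\theta\}$ for $\theta\in\mathbb R$. There are at most $|R|+1$ of them. They include $\emptyset$ and $R$, whose errors sum to 1, so error $1/2$ is always attainable.

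In the example with random noise $\eta=0.1$, the unique optimum has $w_1=0.9$ and $w_1^{12}w_t^{11}=0.1$. Thus $w_t\approx0.91$. The unwanted rule outranks the intended one, and every threshold program has error $1/2$.

## 4 Noise Thresholds for Difflog

In this section we bound the error of threshold programs, and then show that no efficient method improves on them. Proofs are in the Appendix.

### 4.1 Rounding at a Threshold

Write $x^{\otimes D}$ for the $D$-fold product of $x$, and define

$$\kappa_D=\min_{x\in[0,1]}\big(\ell_+(x)+\ell_-(x^{\otimes D})\big).$$

This is the least loss at which one weight can pass for true when used once and for false when used $D$ times.

**Theorem 2.** *For every t-norm, every loss, every instance of proof size at most $D$, and every $w$, some threshold program $S$ satisfies $\kappa_D\cdot\mathrm{err}(S)\le L(w)$.*

For Difflog, $\kappa_D=(1+o(1))\lambda^2$, where $\lambda=\ln D/D$ throughout.

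### 4.2 Instances That Hide Their Solution

A rounding procedure may inspect the data, so defeating threshold programs is not enough for a lower bound. We need instances that are hard to solve and whose optima are of no help.

A *puzzle* is a graph $G$ with at least one edge, whose vertex set $U$ is partitioned into nonempty *clouds* $U_1,\dots,U_n$. It is *solvable* if some independent set meets every cloud.

**Definition 3.** A family of instances $X(G)$, one for each puzzle, *hides at level $\alpha$* if the following hold for some $\delta>0$.

- **(H1)** $X(G)$ is computable in polynomial time. It has one rule for each vertex and at most three other rules.
- **(H2)** In every program of error below $\alpha$, the vertex rules form an independent set that meets more than $\delta n$ clouds.
- **(H3)** Every optimum is *flat*: it gives all vertex rules one common weight. The set of optima, described by this weight and the other weights, does not depend on $G$.

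**Theorem 4.** *Suppose a family hides at level $\alpha$. If a polynomial-time algorithm solves Problem 1 with error below $\alpha$ on $X(G)$ for every solvable $G$, then NP ⊆ P/poly. For Difflog with a rational noise rate, P = NP follows.*

The algorithm may read any polynomial number of bits of the optimum. Under random noise it may also read the true labels.

### 4.3 Matching Bounds

In the next two theorems, $c$ is fixed and $\eta=\eta_D$ is rational. Each $o(1)$ tends to zero as $D\to\infty$, uniformly over instances.

**Theorem 5 (Adversarial noise).** *Consider Difflog with $\eta=(c+o(1))\lambda^2$ and $c>0$. Let $e^*=\min\{c,\frac12\}$.*

*(a) On instances with proof size at most $D$ and adversarial noise $\eta$, every optimum has a threshold program of error at most $e^*+o(1)$.*

*(b) For every $\alpha<e^*$ and all large $D$, some family with linear rules and proof size at most $D$ hides at level $\alpha$. Its instances have adversarial noise $\eta$ whenever $G$ is solvable.*

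**Theorem 6 (Random noise).** *Consider Difflog under random noise $\eta=(c+o(1))\lambda$, with $0<c<1$. Let*

$$e^*=\min\Big\{\frac{c^2}{(1-c)^2},\ \frac12\Big\}.$$

*(a) On instances with proof size at most $D$, every optimum has a threshold program of error at most $e^*+o(1)$.*

*(b) For every $\alpha<e^*$ and all large $D$, some family with proof size at most $D$ hides at level $\alpha$. Its instances have a program of error zero whenever $G$ is solvable.*

*When all rules are required to be linear, both parts hold with*

$$e^*=\min\Big\{\frac{c^2}{c^2+(1-c)^2},\ \frac12\Big\}.$$

The error in Theorem 6 reaches $1/2$ at $c=\sqrt2-1$ in general, and at $c=1/2$ for linear rules.

The constructions contain one unwanted rule $r_b$, which the noise rewards. Once $r_b$ has substantial weight, the optimizer must lower every vertex rule slightly, to suppress a negative tuple with long derivations. The same small decrease also suppresses every conflict between vertex rules. Nothing is then gained by choosing an independent set.

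## 5 Alternatives to Rounding Difflog

### 5.1 Changing the Semiring or the Loss

A t-norm is *Archimedean* if $x\otimes x<x$ for all $0<x<1$. Examples are the product and the Łukasiewicz t-norm.

**Theorem 7.** *Fix a t-norm and a regular loss.*

*(a) If $e\otimes e=e$ for some $0<e<1$, then under adversarial noise $\eta$ every optimum has a threshold program of error at most $\eta/\min\{\ell_+(e),\ell_-(e)\}$, whatever the proof size.*

*(b) If the t-norm is Archimedean, then $\kappa_h\to0$ as $h\to\infty$, and there is a constant $C$ with the following property. For every $\alpha<1/2$ and all large $h$, some family with linear rules and proof size at most $3h+3$ hides at level $\alpha$. Its instances have adversarial noise $C\kappa_h$ whenever $G$ is solvable.*

*(c) If the t-norm is Archimedean, then for every $\alpha<1/2$ and every solvable puzzle there is an instance in which some program violates only one label, (H2) holds, and every optimum is flat.*

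By Theorem 2, noise below $\kappa_D/2$ always permits error below $1/2$. Part (b) matches this up to constant factors in the rate and the proof size.

The minimum t-norm avoids the problem altogether.

**Proposition 8.** *Take $\otimes=\min$ and the squared loss. Under adversarial noise $\eta$, every optimum has a threshold program of error at most $2\eta$. Under random noise $\eta<1/2$, the program $S_{1/2}$ of every optimum has error zero.*

*Proof.* The first claim is Theorem 2 with $\kappa_D=1/2$. For the second, give weight $1-\eta$ to the rules of a correct program and weight $\eta$ to the rest. This makes $L_\eta=0$, so every optimum has $L_\eta=0$. Finally, $S_{1/2}$ derives $t$ exactly when $v_t>1/2$. ∎

### 5.2 Keeping the Weights

One can instead give up on a Datalog program, and accept $t$ whenever its Difflog value is at least $1/2$. This classifier has error at most $4L(w)$ for every $D$. The cost is statistical. Selecting among $k$ rules has VC dimension at most $k$, while weights can have much more.

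Let $V(k,D)$ be the largest VC dimension of these classifiers over all sets of $k$ rules, on examples $(I,t)$ of proof size at most $D$.

**Theorem 9.** *For all $k\ge3$ and all $D$ above an absolute constant, $V(k,D)=\Theta(k\log D)$. For fixed $k\ge3$ and $D\to\infty$,*

$$V(k,D)=\Big(\frac{(k-1)(k-2)}{k}+o(1)\Big)\log_2D.$$

## 6 Conclusion

We determined how far the recovery of a Datalog program from a Difflog optimum extends to noisy labels. In the worst case, recovery amplifies adversarial noise by a factor of $(1+o(1))(D/\ln D)^2$, and breaks down under random noise of order $\ln D/D$. Perfect optimization does not remove these limits. The minimum t-norm does, although it passes the gradient of each tuple to only one rule. It remains open whether a schedule that moves from the product to the minimum can combine the search behaviour of one with the guarantees of the other.

## A Proof of Theorems 2, 5(a), 6(a) and 7(a)

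**Proof of Theorem 2.** Write $\kappa=\kappa_D$ and assume $\kappa>0$. Taking $x=0$ in its definition gives $\ell_+(0)\ge\kappa$. Draw $\xi$ uniformly from $(0,1)$, and let $\theta$ be the least point with $\ell_+(\theta)=\kappa\xi$.

Let $t$ be positive. If $v_t>\theta$, every rule in an optimal tree has weight above $\theta$, so $S_\theta$ derives $t$. An error on $t$ therefore implies $\ell_+(v_t)\ge\kappa\xi$. This has probability at most $\ell_+(v_t)/\kappa$.

Let $t$ be negative and derived by $S_\theta$. Apply the definition of proof size to the indicator vector of $S_\theta$. It gives a tree for $t$ with at most $D$ rule applications, all from $S_\theta$. Hence $v_t\ge\theta^{\otimes D}$, and

$$\ell_-(v_t)\ge\kappa-\ell_+(\theta)=\kappa(1-\xi).$$

This has probability at most $\ell_-(v_t)/\kappa$.

Averaging over the tuples gives $\mathbb E\,\mathrm{err}(S_\theta)\le L(w)/\kappa$. ∎

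**Lemma 10.** *Let $z_+=\max(z,0)$. If $\eta=(c+o(1))\lambda\ge0$ with $0\le c<1$, then*

$$\min_{x\in[0,1]}\big((1-\eta-x)_+^2+(x^D-\eta)_+^2\big)=((1-c)^2+o(1))\lambda^2.$$

*Proof.* For the upper bound take $x=e^{-\lambda}$, so that $x^D=1/D=o(\lambda)$.

For the lower bound fix $0<\varepsilon<1-c$. If $x\le1-(1-\varepsilon)\lambda$, the first term is at least $((1-\varepsilon-c)^2-o(1))\lambda^2$. Otherwise $x^D\ge D^{-1+\varepsilon-o(1)}$, and the second term divided by $\lambda^2$ tends to infinity. Now let $\varepsilon\to0$. ∎

**Proof of Theorems 5(a) and 7(a).** Comparison with the indicator vector of the best program shows that every optimum has $L\le\eta$. Theorem 2 then gives error at most $\eta/\kappa_D$, and error $1/2$ is always attainable.

For Difflog, Lemma 10 with $\eta=0$ gives $\kappa_D=(1+o(1))\lambda^2$.

Now let $e$ be idempotent. If $x\le e$ then $\ell_+(x)\ge\ell_+(e)$, and if $x\ge e$ then $x^{\otimes D}\ge e$. Hence $\kappa_D\ge\min\{\ell_+(e),\ell_-(e)\}$. ∎

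**Proof of Theorem 6(a).** Apply Theorem 2 with $\ell_+(v)=(1-\eta-v)_+^2$ and $\ell_-(v)=(v-\eta)_+^2$. The resulting loss is at most $L_\eta$. By Lemma 10, some threshold program has error at most

$$\frac{L_\eta(w)}{((1-c)^2+o(1))\lambda^2}.$$

The indicator vector of a correct program has $L_\eta=\eta^2$. This gives the general bound.

For linear rules, every tree contains exactly one base rule application. Give weight $1-\eta$ to the base rules of a correct program, weight 1 to its other rules, and weight 0 to the rest. If $a$ is the fraction of positive labels, then $L_\eta=(1-a)\eta^2$. The empty program has error $a$, so the best threshold program of an optimum has error at most

$$\min\Big\{a,\ \frac{(1-a)c^2}{(1-c)^2}\Big\}+o(1)\ \le\ \frac{c^2}{c^2+(1-c)^2}+o(1).\qquad∎$$

## B Proof of Theorems 4, 5(b), 6(b) and 7(b, c)

**Proof of Theorem 4.** For every $\delta>0$ there is an alphabet over which the following is NP-hard [Arora et al., 1998; Raz, 1998]: distinguish satisfiable systems of two-variable constraints from systems in which every assignment satisfies at most a $\delta$ fraction.

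Create a cloud for each constraint, with one vertex for each satisfying assignment of its two variables. Join contradictory assignments by an edge. Systems that yield an empty cloud or no edge are trivial to decide. It is therefore NP-hard to distinguish solvable puzzles from puzzles whose independent sets all meet at most $\delta n$ clouds.

By (H3), a fixed list of at most four real numbers describes an optimum of every $X(G)$. Their digits can be supplied as advice. For Difflog with rational noise rate, the set of such lists is nonempty and semialgebraic over $\mathbb Q$. It therefore contains an algebraic point, whose digits are computable in polynomial time.

Run the rounding algorithm with this optimum for its allotted time. Accept if the selected vertices are independent and meet more than $\delta n$ clouds. By (H2), this distinguishes the two kinds of puzzle. ∎

### B.1 The Construction

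In this subsection and the next, products and powers of weights are taken in $\otimes$.

We may increase $\alpha$ slightly and assume that it is positive and rational. Choose a rational $\delta>0$ with $1-\alpha-5\delta\ge\alpha$. It may be decreased below, depending only on $\alpha$ and $c$. Let $h$ and $q$ be positive integers.

**Rules.** The *letters* are the vertices of $G$ and one new letter $b$. We use a base rule and one rule for each letter $a$:

$$r_0:\ \mathsf{reach}(x)\ \text{:-}\ \mathsf{start}(x).$$

$$r_a:\ \mathsf{reach}(y)\ \text{:-}\ \mathsf{reach}(x),\ \mathsf{edge}_a(x,y).$$

**Tuples.** Given a finite set of nonempty words, take fresh constants $s,t$ and add the fact $\mathsf{start}(s)$. For each word, add an internally disjoint path from $s$ to $t$ that spells it. Then $\mathsf{reach}(t)$ has exactly one tree per word, consisting of $r_0$ and the rules of its letters.

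Let $\Gamma$ consist of the word $b$ and the words $(uv)^q$ for edges $uv$ of $G$. Define

$$M_j=\max_{u\in U_j}w_u,\qquad M=\max_jM_j,\qquad Z=\max\Big\{w_b,\ \max_{uv\text{ an edge}}(w_uw_v)^q\Big\}.$$

We use the following groups of tuples. The *mass* of a group is its share of the labels. It is divided equally among the members and realized by disjoint copies.

| Group | Label | Mass | Words | Value |
|---|---|---|---|---|
| cloud, one per $j$ | + | $\alpha+\delta$ | $u$ for $u\in U_j$ | $w_0M_j$ |
| vertex, one per $u$ | + | $\delta$ | $u$, and $vv$ for $v\in U$ | $w_0\max\{w_u,M^2\}$ |
| conflict | − | the rest | $u^hgg$ for $u\in U$, $g\in\Gamma$ | $w_0M^hZ^2$ |
| wrong | + | $\eta\le\delta$ | $b$ | $w_0w_b$ |
| switch, one per $j$ | + | $\delta$ | $b$, and $u^h$ for $u\in U_j$ | $w_0\max\{w_b,M_j^h\}$ |
| guard | − | $\delta$ | $u^hg$ for $u\in U$, $g\in\Gamma$ | $w_0M^hZ$ |

Every instance has the first three groups. For adversarial noise we add the wrong group. For random noise we instead add the switch and guard groups.

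For the nonlinear case of Theorem 6 we also add the rule

$$r_*:\ \mathsf{reach}(z)\ \text{:-}\ \mathsf{reach}(x),\ \mathsf{reach}(y),\ \mathsf{join}(x,y,z),$$

and a positive *join* group of mass $\delta$. Its tuple is the root of a binary tree of $q$ join facts whose $q+1$ leaves are start constants. Its value is $w_0^{q+1}w_*^q$.

**Basic properties.** The conflict group has mass at least $1-\alpha-5\delta\ge\alpha$. Every tree has at most $h+4q+1$ rule applications. For fixed parameters, (H1) holds.

Suppose an independent set meets every cloud. Its rules, together with $r_0$ and with $r_*$ if present, satisfy all labels outside the wrong group. This proves the claims about solvable puzzles.

For (H2), let $S$ have error below $\alpha$. It derives more than a fraction $\delta/(\alpha+\delta)\ge\delta$ of the cloud tuples. So it contains $r_0$, and its vertices meet more than $\delta n$ clouds. If it contained both ends of an edge $uv$, the word $u^h(uv)^{2q}$ would make it err on the whole conflict group. Hence its vertices are independent.

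It remains to prove (H3). On flat vectors, the loss is the same function for every $G$. So it suffices to show that every optimum is flat.

**Lemma 11.** *Let $\otimes$ be Archimedean, and let $w$ be an optimum such that*

1. *$w_0M>0$ and $M<1$;*
2. *$M^h\le w_b$ and $M^{2q}\le w_b$;*
3. *the loss of a positive tuple is strictly decreasing in its value on $[0,w_0M]$.*

*Then $w$ is flat.*

*Proof.* We recall two facts. First, the powers of any $x<1$ decrease to an idempotent, and hence to 0.

Second, if $y<z$ and $xz>0$, then $xy<xz$. Indeed, continuity gives $y=zt$ for some $t<1$. If $xy=xz$, then $xz=xzt^i$ for all $i$, which forces $xz=0$.

Now raise every vertex weight to $M$. By condition 2, $Z=w_b$ and every switch tuple has value $w_0w_b$, both before and after the change. So only cloud and vertex tuples can change value, and these all rise to $w_0M$. By condition 3, none of their losses increases.

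If some $w_u<M$, then $\max\{w_u,M^2\}<M$ by condition 1. By the second fact, the value of that vertex tuple strictly increases. The total loss then strictly decreases, which contradicts optimality. ∎

### B.2 Archimedean T-Norms

**Proof of Theorem 7(b, c).** For each $x<1$ we have $x^h\to0$, so $\limsup_h\kappa_h\le\ell_+(x)$. Letting $x\to1$ gives $\kappa_h\to0$. Also $\kappa_h>0$, because the loss is regular.

By continuity, choose $y<1$ with $y^3>0$. Let $q=\lceil h/2\rceil$, so that the proof size is at most $3h+3$. We claim that every optimum is flat whenever

$$\kappa_h<\eta\,\ell_+(y)\qquad\text{and}\qquad\kappa_h<\alpha\,\ell_-(y^3).\tag{1}$$

Set $w_0=w_b=1$, and give every vertex the weight that attains $\kappa_h$. This has loss at most $\kappa_h$, so every optimum $w$ does too. We read off three consequences.

- The wrong group gives $\eta\,\ell_+(w_0w_b)\le\kappa_h$. Hence $w_b\ge w_0w_b>y$.
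- If $M^h\ge y$, the conflict tuple would have value at least $y^3$, and its group would contribute more than $\kappa_h$. Hence $M^{2q}\le M^h<y<w_b$, and in particular $M<1$.
- If $w_0M=0$, the cloud group would contribute $\alpha+\delta>\kappa_h$. Hence $w_0M>0$.

Lemma 11 proves the claim.

For (b), let $C=2/\ell_+(y)$ and take a rational $\eta\in(C\kappa_h/2,\ C\kappa_h]$. For large $h$, both (1) and $\eta\le\delta$ hold.

For (c), choose $m\ge1/\delta$ so that the masses of all individual cloud and vertex tuples are multiples of $1/m$. Take $\eta=1/m$, and then take $h$ large enough for (1). ∎

### B.3 Sharp Constants for Difflog

From now on $\otimes$ is multiplication. Set

$$q=\big\lceil D/\sqrt{\ln D}\,\big\rceil,\qquad h=D-4q-1.$$

Then the proof size is at most $D$, $h=(1-o(1))D$, and $q\lambda\to\infty$. All estimates below are uniform in $G$.

**Lemma 12.** *In the setting of Theorem 5 or Theorem 6, suppose that an optimum has loss $O(\lambda^2)$ and satisfies $w_0w_b\ge\beta$ for a constant $\beta>0$. For large $D$, it is flat.*

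*Proof.* The conflict group has mass at least $\alpha$ and target value $0$ or $\eta=O(\lambda)$. Its value is therefore $O(\lambda)$. That value is at least $\beta^2M^h$, so $M^h=O(\lambda)$. Since $\ln(1/\lambda)=(1-o(1))\ln D$, we obtain

$$M\le e^{-(1-o(1))\lambda}.$$

Thus $M<1$. Both $M^h$ and $M^{2q}$ tend to 0, so they are eventually below $\beta\le w_b$. The cloud group has loss $O(\lambda^2)$, so $w_0M>0$.

Under adversarial noise, condition 3 of Lemma 11 is automatic. Under random noise it holds because $c<1$ implies $M<1-\eta$ for large $D$. Lemma 11 now applies. ∎

**Proof of Theorem 5(b).** Choose $\delta$ with $\alpha+2\delta<c$. Consider $w_0=w_b=1$, with all vertex weights equal to $D^{-1/h}=1-(1+o(1))\lambda$.

The cloud and vertex groups contribute $(\alpha+2\delta+o(1))\lambda^2$. The conflict group contributes at most $D^{-2}=o(\lambda^2)$, and the wrong group contributes nothing. So every optimum satisfies

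$$\eta\,(1-w_0w_b)^2\le L(w)\le(\alpha+2\delta+o(1))\lambda^2.$$

Since $\eta=(c+o(1))\lambda^2$ and $(\alpha+2\delta)/c<1$, the product $w_0w_b$ is bounded below by a positive constant. Lemma 12 completes the proof. ∎

**Proof of Theorem 6(b).** Consider $w_0=1$ and $w_b=1-\eta$, with all vertex weights equal to $\eta^{1/h}=1-(1+o(1))\lambda$. If $r_*$ is present, let $w_*=(1-\eta)^{1/q}$.

For large $D$ we have $Z=w_b$. The switch and join tuples have value exactly $1-\eta$. The guard and conflict tuples have value $\eta-O(\eta^2)$, and contribute $O(\eta^4)$. The cloud and vertex tuples miss their target by $(1-c+o(1))\lambda$. So every optimum satisfies

$$L_\eta(w)\le\big((\alpha+2\delta)(1-c)^2+o(1)\big)\lambda^2.\tag{2}$$

By Lemma 12, it suffices to show that $w_0w_b\ge1/2$. Suppose instead that $w_0w_b<1/2$.

Call cloud $j$ *high* if $w_0M_j^h\ge1/2$. The switch tuple of any other cloud has value below $1/2$, and hence loss at least $(1/2-\eta)^2$. By (2), all but an $O(\lambda^2)$ fraction of the clouds are high. In particular $w_0M^h\ge1/2$.

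By (2) again, the guard tuple has value $w_0M^hZ=O(\lambda)$, so $Z=O(\lambda)$. The conflict tuple then has value $O(\lambda^2)$, while its target is $\eta$. Its group therefore contributes at least

$$\big((1-\alpha-5\delta)c^2-o(1)\big)\lambda^2.\tag{3}$$

*Linear case.* The assumption on $\alpha$ says that $\alpha(1-c)^2<(1-\alpha)c^2$. For small $\delta$ and large $D$, (3) contradicts (2).

*General case.* By (2), the join tuple has value $1-O(\lambda)$. Hence $w_0^q\ge1-O(\lambda)$, and so $w_0=1-o(\lambda)$. Each high cloud has $M_j\ge2^{-1/h}=1-o(\lambda)$. Its cloud tuple therefore exceeds the target $1-\eta$ by $(c-o(1))\lambda$.

So the cloud group contributes at least $((\alpha+\delta)c^2-o(1))\lambda^2$. Adding (3) gives

$$L_\eta(w)\ge\big((1-4\delta)c^2-o(1)\big)\lambda^2.$$

Since $\alpha(1-c)^2<c^2$, this contradicts (2) for small $\delta$ and large $D$. ∎

## C Proof of Theorem 9

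We use two results on lattice polytopes. Let $\phi(j)=j(j-1)/(j+1)$.

- A lattice polytope in $\mathbb R^j$ of volume $\nu>0$ has $O_j(\nu^{(j-1)/(j+1)})$ vertices [Andrews, 1963]. Hence every lattice polytope in $[0,N]^j$ has $O_j(N^{\phi(j)})$ vertices. For a lower-dimensional polytope, first project it injectively onto a coordinate subspace of its own dimension.
- For $j\ge2$ and $\rho\to\infty$, the convex hull of the integer points in the ball of radius $\rho$ about the origin of $\mathbb R^j$ has $\Theta_j(\rho^{\phi(j)})$ vertices [Bárány and Larman, 1998].

**Upper bound.** Suppose that $m$ examples are shattered, and write $v_i$ for the value of example $i$. For each $\sigma\subseteq\{1,\dots,m\}$, choose $w^\sigma$ with $\{i:v_i(w^\sigma)\ge1/2\}=\sigma$. Replacing zero weights by $1/4$ does not change this set, so we may take $x^\sigma=-\ln w^\sigma$ to be finite.

For each $i\in\sigma$, choose a tree that is optimal for $w^\sigma$ and has at most $D$ rule applications. Let $a^\sigma\in\mathbb N^k$ count the applications of each rule in all these trees together.

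For distinct sets $\sigma,\tau$ of size $\lfloor m/2\rfloor$,

$$\langle x^\sigma,a^\tau\rangle\ \ge\ \sum_{i\in\tau}-\ln v_i(w^\sigma)\ >\ \sum_{i\in\sigma}-\ln v_i(w^\sigma)\ =\ \langle x^\sigma,a^\sigma\rangle.$$

The strict inequality holds because the terms indexed by $\sigma$ are at most $\ln2$, and all other terms exceed $\ln2$. So these points $a^\sigma$ are distinct, and each is a vertex of their convex hull.

There are at least $2^m/(m+1)$ such points, and each has coordinate sum at most $mD$. With $s=m/k$,

$$\frac{2^m}{m+1}\le\binom{mD+k}{k}\le\big(e(sD+1)\big)^k.$$

Since $m+1\le(s+1)^k$, we get $2^s\le e(s+1)(sD+1)$. Hence $m=O(k\log D)$.

For the sharp constant, let $n_r$ be the number of output atoms in the body of rule $r$. A tree has one more node than it has edges, so

$$\sum_r(1-n_r)\,a^\sigma_r=\lfloor m/2\rfloor.$$

Some rule is a base rule, and this equation makes its coordinate an affine function of the others. Deleting that coordinate leaves the points distinct and in convex position in $[0,mD]^{k-1}$. By Andrews' theorem,

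$$\frac{2^m}{m+1}=O_k\big((mD)^{\phi(k-1)}\big).$$

Together with $m=O(k\log D)$, this gives $m\le(\phi(k-1)+o(1))\log_2D$. Finally, $\phi(k-1)=(k-1)(k-2)/k$.

**Lower bound.** Use the rules of Appendix B.1 with $j=k-1$ letters, and fix $w_0=1$. Take the hull of the integer points in the ball of radius $\rho=\lfloor(D-1-j)/(2j)\rfloor$.

Each vertex uniquely minimizes some linear functional with no zero coefficient. By the reflection symmetries of the ball, at least a $2^{-j}$ fraction of the vertices uniquely minimize a functional with positive coefficients. Translate these vertices by $(\rho+1,\dots,\rho+1)$. They become positive integer vectors with coordinate sums at most $D-1$.

Index $2^m$ of them as $a^\sigma$ for $\sigma\subseteq\{1,\dots,m\}$, where $m=\phi(j)\log_2D-O_j(1)$. Let example $i$ be the tuple that has, for each $\sigma\ni i$, one word with letter counts $a^\sigma$.

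Scale the positive functional $x^\sigma$ belonging to $a^\sigma$ so that $\langle x^\sigma,a^\sigma\rangle=\ln2$, and use the letter weights $e^{-x^\sigma}$. A word with counts $a^\sigma$ then has value $1/2$. A word with counts $a^\tau$, for $\tau\ne\sigma$, has smaller value. So example $i$ is accepted exactly when $i\in\sigma$, and the $m$ examples are shattered.

For the bound uniform in $k$, apply the case $j=2$ to each of $\lfloor(k-1)/2\rfloor$ disjoint pairs of letters. The weights of different pairs can be chosen independently, so $\Omega(k\log D)$ examples are shattered. ∎
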